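# Bell-Number Bounds for Local Calculi of Time-Stamped Claim Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to determine how much shorter the derivations of Time-Stamped Claim Logic can be made by changing its calculus. Let $B_k$ be the $k$-th Bell number. With one rule read as in its completeness proof, the original calculus derives every valid sequent of size $n$ with $k$ time variables in $O(B_kn^5)$ steps. We then allow arbitrary sound inferences that are *local*: each has at most $k$ premises, uses at most $k$ pieces of derived evidence and introduces no new ones. We construct valid sequents of size polynomial in $k$ whose local derivations need at least $B_k$ steps if they are tree-like or, as in the original calculus, never discard information. Without these two restrictions, a second family still needs $B_k^{\Omega(1)}=2^{\Omega(k\log k)}$ steps. Neither lower bound rests on a complexity assumption.

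## 1 Introduction

The aim of this paper is to determine how far the sequent calculus of Time-Stamped Claim Logic can be improved. Rasga, Sernadas, Karafili and Viganò [13] introduced this logic for reasoning about dated evidence from sources of unequal trustworthiness, and they proposed to automate it, for instance by tableaux. Before choosing rules for that purpose, one would like to know which costs a better choice could avoid.

A sequent with $k$ time variables may leave open which of them denote equivalent time points. The number of possibilities is the number of partitions of a $k$-element set, the Bell number $B_k=2^{\Theta(k\log k)}$. We show that this case analysis is the only superpolynomial cost in the calculus, and that a very wide class of calculi cannot avoid it.

The class consists of the calculi whose inferences are *local*. Roughly, an inference is local if it is sound in the sense of [13], has at most $k$ premises, uses at most $k$ pieces of derived evidence (the conditional assertions of the logic), and has no new derived evidence in its premises. The rules need not be schematic, finite in number or decidable. We prove the following.

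1. With the rule KL read as in the completeness proof of [13], every valid sequent of size $n$ has a tree-like derivation of length $O(B_kn^5)$ (Proposition 3.4).
2. For $k\ge3$, some valid sequent of size $k^{O(1)}$ needs length at least $B_k$ in every local derivation that is tree-like or *cumulative*, that is, never discards information. This covers all derivations in the calculus of [13], with cuts and with shared subderivations (Proposition 5.3).
3. There is $\gamma>0$ such that, for all large $k$, some valid sequent of size $k^{O(1)}$ needs length at least $B_k^\gamma$ in every local derivation (Proposition 6.4).

Thus the factor $B_k$ is optimal for tree-like and for cumulative local calculi, and no local calculus achieves a bound $2^{O(k)}n^{O(1)}$. The hard sequents mention a single agent.

Section 2 recalls the logic and Section 3 gives the upper bound. Section 4 introduces local derivations and an encoding of circuits. The lower bounds are proved in Sections 5 and 6. Earlier work is discussed in Section 7 and open questions in Section 8.

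## 2 The Language, Semantics and Calculus

In this section, we recall what we need from [13]. We assume infinitely many propositional symbols, agent variables and time variables.

**Definition 2.1** A *claim* is $t\cdot p$ or $-(t\cdot p)$, where $t$ is a time variable and $p$ a propositional symbol. We identify $--\phi$ with $\phi$. The *atoms* are $a:\phi$, $t\cong s$ and $a\trianglelefteq_p a'$. The *basic assertions* are the atoms, the claims, $a:\boxdot\phi$ and $\forall x.\,x\trianglelefteq_p a$. The remaining assertions are the pieces of *derived evidence* $a::(\phi_1,\dots,\phi_\ell/\phi)$, with *conditions* $\phi_1,\dots,\phi_\ell$. ∎

**Definition 2.2** An *interpretation* consists of a non-empty set of agents with a preorder $\trianglelefteq_p$ for each $p$, a non-empty set of time points with an equivalence $\cong$, an assignment to the variables, and values $V(p,d,\tau)\in\{0,\frac12,1\}$. The value is unchanged if $\tau$ is replaced by an equivalent point or $d$ by a $\trianglelefteq_p$-equivalent agent. If $V(p,d,\tau)=1$, then $V(p,d,\tau')=0$ for all $\tau'\not\cong\tau$.

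An agent *states* $t\cdot p$ if the corresponding value is $1$, and $-(t\cdot p)$ if it is $0$. For claims about $p$, we say that $d'$ is *above* $d$ if $d\trianglelefteq_p d'$. Assertions about $\cong$ and $\trianglelefteq_p$ have their evident meaning, and:

- $a:\phi$ holds if $a$ states $\phi$;
- $a:\boxdot\phi$ holds if no agent above $a$ states $-\phi$;
- $\phi$ holds if some agent stating $\phi$ has no agent above it stating $-\phi$, and every agent stating $-\phi$ has an agent above it stating $\phi$;
- $a::(\phi_1,\dots,\phi_\ell/\phi)$ holds if some condition fails or $a:\phi$ holds. ∎

A sequent $\Gamma\to\Delta$ is a pair of finite multisets of assertions. It is *valid* if every interpretation satisfying all of $\Gamma$ satisfies a member of $\Delta$. Its *size* is the number of occurrences of symbols and variables in it.

**Definition 2.3** The calculus $\mathsf G$ is given below, with the common contexts omitted. Here $\beta$ is an atom, $b$ is fresh and $p$ is the symbol of $\phi$. The axioms are:

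- Ax: $\beta\to\beta$;
- ER, ES, ET: reflexivity, symmetry and transitivity of $\cong$;
- AR, AT: reflexivity and transitivity of $\trianglelefteq_p$;
- EC: $t\cong s,\ a:\phi'\to a:\phi$, where $\phi'$ is $\phi$ with $s$ for $t$;
- AC: $a\trianglelefteq_p a',\ a'\trianglelefteq_p a,\ a':\phi\to a:\phi$.

| Rule | Conclusion | Premises |
|---|---|---|
| Cut | $\to$ | $\beta\to$ ; $\to\beta$ |
| AMR | $\to\forall x.\,x\trianglelefteq_p a$ | $\to b\trianglelefteq_p a$ |
| AML | $\forall x.\,x\trianglelefteq_p a\to$ | $a'\trianglelefteq_p a,\ \forall x.\,x\trianglelefteq_p a\to$ |
| NS | $a:-\phi\to$ | $a:-\phi\to a:\phi$ |
| NK | $-\phi\to$ | $-\phi\to\phi$ |
| SP | $\to s\cong t,\ a:-(s\cdot p)$ | $\to s\cong t,\ a:-(s\cdot p),\ a:t\cdot p$ |
| KP | $\to s\cong t,\ -(s\cdot p)$ | $\to s\cong t,\ -(s\cdot p),\ t\cdot p$ |
| SCR | $\to a:\boxdot\phi$ | $b:-\phi,\ a\trianglelefteq_p b\to$ |
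| SCL | $a:\boxdot\phi\to$ | $a:\boxdot\phi\to a\trianglelefteq_p a'$ ; $a:\boxdot\phi\to a':-\phi$ |
| SKR | $\to\phi$ | $b:-\phi,\ b:\boxdot{-\phi}\to$ ; $\to\phi,\ a:\phi$ ; $\to\phi,\ a:\boxdot\phi$ |
| KL | $\phi\to$ | $\phi,\ b:\phi,\ b:\boxdot\phi\to$ |
| SKL | $\phi\to$ | $\phi\to a:-\phi$ ; $\phi\to a:\boxdot{-\phi}$ |
| CR1 | $\to a::(\phi_1,\dots,\phi_\ell/\phi)$ | $\phi_1,\dots,\phi_\ell\to a:\phi$ |
| CR2 | $a::(\phi_1,\dots,\phi_\ell/\phi)\to$ | $\to\phi_1$ ; … ; $\to\phi_\ell$ ; $a:\phi\to$ |

∎

Two conventions are built into this definition. In AC, the claim must be about $p$, as soundness requires. In KL, the premise keeps $\phi$. The displayed rule of [13] drops it, but the completeness proof keeps it (proof of Proposition 6.6 there, item 15). Our lower bounds hold for both forms of KL.

A *derivation* is a finite sequence of sequents, starting with the one derived, in which each sequent follows from later ones by an inference. Its *length* is the number of entries. We may assume that every entry is used. It is *tree-like* if no entry is used twice.

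**Example 2.4** Suppose that $a$ is the most trusted source on an intrusion $p$ and dates it at $t$. A source $a'$ concludes $\psi$ if the intrusion happened at $s$, and also if it did not. The sequent
$$\forall x.\,x\trianglelefteq_p a,\quad a:t\cdot p,\quad a'::(s\cdot p/\psi),\quad a'::(-(s\cdot p)/\psi)\ \to\ a':\psi$$
is valid. Which piece of derived evidence applies depends on whether $t\cong s$. ∎

## 3 The Upper Bound

In this section, we show that derivations are short once the equivalences between time variables are known.

**Definition 3.1** A sequent $\Gamma\to\Delta$ is *dated* by a partition $\pi$ of its time variables if $t\cong s\in\Gamma$ for all $t,s$ in the same block, and $t\cong s\in\Delta$ for all other $t,s$.

Given $\pi$, write $\psi\Rightarrow\phi$ if $\phi$ arises from $\psi$ by changing the time variable within its block, or if $\psi=t\cdot p$ and $\phi=-(s\cdot p)$ with $t,s$ in different blocks. A claim $\phi$ about $p$ is *forced* if $\psi\Rightarrow\phi$ for some $\psi$ such that either $\psi\in\Gamma$, or $\Gamma$ contains both $a:\psi$ and $\forall x.\,x\trianglelefteq_p a$ for some $a$. ∎

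The next two results are proved in Appendix A.

**Proposition 3.2** *If $\phi$ is forced in a dated sequent $\Gamma\to\Delta$, then $\Gamma\to\Delta,\phi$ has a tree-like $\mathsf G$-derivation of length $O(1)$.*

**Proposition 3.3** *Let $S$ be a sequent of size $n$ with only atoms and claims on the right. Every valid dated sequent obtained from $S$ by adding equivalences between its time variables has a tree-like $\mathsf G$-derivation of length $O(n^5)$.*

It remains to go through the partitions.

**Proposition 3.4** *Every valid sequent of size $n$ with $k$ time variables has a tree-like $\mathsf G$-derivation of length $O(B_kn^5)$.*

**Proof:** Apply CR1, AMR and SCR backwards until only atoms and claims remain on the right. The resulting sequent is valid and has size $O(n)$.

Call a partition *compatible* with a sequent if it makes the equivalences on the left true and those on the right false. As long as a sequent has a compatible partition and some $t\cong s$ occurs on neither side, cut on $t\cong s$. A branch has at most $k^2$ cuts, and a partition is compatible with at most one premise of each. Hence there are at most $k^2B_k$ cuts, and at most $B_k$ leaves have a compatible partition. These leaves are valid and dated, so Proposition 3.3 applies.

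At any other leaf, the equivalence relation generated on the left contains an equivalence on the right. Such a leaf is derived with $O(k^2)$ uses of Cut, ER, ES, ET and Ax. QED

## 4 Local Derivations and Circuits

In this section, we define the derivations to which the lower bounds apply. As in [13], an inference may have one fresh agent variable. It is *sound* if an interpretation satisfies the conclusion whenever it satisfies the premises for all values of that variable.

**Definition 4.1** An inference is *$r$-local* if:

- it has at most $r$ premises;
- all derived evidence in a premise occurs on the same side of the conclusion;
- it is sound once we delete all derived evidence from the premises, and all but at most $r$ pieces, called *principal*, from the conclusion.

A derivation is *$r$-local* if all its inferences are. ∎

Weakening, contraction and cut on any basic assertion are 2-local. Every valid sequent with at most $r$ pieces of derived evidence is an $r$-local axiom.

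From now on, the sequent to be derived has derived evidence only on the left, always with two conditions. The same then holds throughout a local derivation of it. Its $\mathsf G$-derivations never use CR1, and they are 3-local by the soundness of the rules [13, Proposition 5.2].

We will only need *one-agent* interpretations. In these, all trust assertions hold, $\phi$ is equivalent to $a:\phi$, and $a:\boxdot\phi$ is the negation of $a:-\phi$.

**Definition 4.2** A one-agent interpretation *refutes* a sequent if it satisfies all basic assertions on the left and none on the right. A derivation is *cumulative* if every one-agent interpretation that refutes a premise of one of its inferences also refutes the conclusion. ∎

The $\mathsf G$-derivations just mentioned are cumulative. Indeed, a basic assertion is dropped only in AMR, SCR, the first premise of SKR and the displayed form of KL. In each case, the added assertions give it the required truth value.

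**Proposition 4.3** *A one-agent interpretation that refutes the conclusion of a local inference either refutes a premise or falsifies a principal piece of derived evidence.*

**Proof:** Otherwise it satisfies the premises and falsifies the conclusion of the sound inference of Definition 4.1. This is impossible, because a fresh agent variable has only one value. QED

We now let derived evidence compute with the partition. A *circuit* over $t_1,\dots,t_k$ has inputs $\varepsilon_{ij}$ for $i<j$, and gates computing binary Boolean functions. Under a partition $\pi$, the input $\varepsilon_{ij}$ is $1$ exactly when $t_i$ and $t_j$ lie in the same block. We write $g(\pi)$ for the value of a node $g$.

**Definition 4.4** Given a circuit $C$, take symbols $p_1,\dots,p_k$, and symbols $p_{g,0},p_{g,1}$ for each gate $g$. Define the claims
$$[\varepsilon_{ij}=1]:=t_j\cdot p_i,\qquad[\varepsilon_{ij}=0]:=-(t_j\cdot p_i),\qquad[g=v]:=t_1\cdot p_{g,v}.$$
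The set $\Gamma(C)$ consists of:

- $\forall x.\,x\trianglelefteq_p a$ for each of these symbols $p$;
- $a:t_i\cdot p_i$ for each $i$;
- $a::([g_1=v_1],[g_2=v_2]\,/\,[g=f(v_1,v_2)])$ for each gate $g=f(g_1,g_2)$ and all $v_1,v_2\in\{0,1\}$. ∎

**Proposition 4.5** *An interpretation that satisfies $\Gamma(C)$ and induces the partition $\pi$ satisfies $[g=g(\pi)]$ for every node $g$.*

**Proof:** Since $a$ is most trusted, every claim it states about these symbols holds. From $a:t_i\cdot p_i$, it follows that $a$ states $[\varepsilon_{ij}=\varepsilon_{ij}(\pi)]$. The result follows by induction on the gates. QED

**Definition 4.6** For a partition $\pi$ and a set $P$ of gates, $M(\pi,P)$ is the following one-agent interpretation. Its time points are $t_1,\dots,t_k$, with equivalence $\pi$, and all other time variables denote $t_1$.

- The symbol $p_i$ has value $1$ on the block of $t_i$ and $0$ elsewhere.
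- For $g\notin P$, the symbol $p_{g,g(\pi)}$ has value $1$ on the block of $t_1$ and $0$ elsewhere.
- Every other symbol is *silent*, that is, has value $\frac12$ everywhere. ∎

Observe that $M(\pi,P)$ satisfies the basic assertions of $\Gamma(C)$. It can falsify the derived evidence for a gate only if that gate is in $P$ and neither of its arguments is.

## 5 Tree-Like and Cumulative Derivations

In this section, we obtain the lower bound $B_k$. The circuit merely copies its inputs, but each copy becomes available only after another one does.

**Definition 5.1** Let $k\ge3$. Give each input $\varepsilon_{ij}$ its own $2k+6$ *columns*, and let $N=(2k+6)\binom k2$ be the number of columns. Initially each column contains only its input.

The circuit $C_k$ is built in rounds $h=1,\dots,4(N+k^2)+1$. In round $h$, go through the ordered pairs $(c,c')$ of distinct columns and append a gate $g(h,c,c')$ to column $c$. Its first and second arguments are the current last nodes of $c$ and $c'$, respectively. It returns its first argument.

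If $o$ is the last gate, let $E_k$ be the sequent $\Gamma(C_k)\to[o=0],[o=1]$. ∎

The sequent $E_k$ has size $O(k^9)$ and is valid by Proposition 4.5. For any sequent $S$, let
$$K_\pi(S)=\{P: M(\pi,P)\text{ refutes }S\}.$$
For fixed $\pi$, the truth of a basic assertion depends on the membership in $P$ of at most one gate. Hence $K_\pi(S)$ is empty or a *subcube*: some gates are *required* to be in $P$, some are *excluded*, and the others are *free*. The same holds for the set of those $P$ for which a given piece of derived evidence fails.

If $K_\pi(S)\neq\emptyset$, we call a column *exposed* when it contains an excluded gate.

**Proposition 5.2** *If $K_\pi(S)\ne\emptyset$ and fewer than $2k+6$ columns are unexposed, then $K_{\pi'}(S)=\emptyset$ for every $\pi'\neq\pi$.*

**Proof:** Choose an input on which $\pi$ and $\pi'$ differ. One of its columns contains an excluded gate $g$. So $S$ has a basic assertion about $p_{g,g(\pi)}$ that prevents refutation when this symbol is silent. The truth of a basic assertion about a silent symbol does not depend on the partition. Since $g(\pi')\ne g(\pi)$, the symbol is silent in every $M(\pi',P)$. QED

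We will also use Tarsi's lemma [1], according to which a minimally unsatisfiable set of clauses has more clauses than variables. Equivalently, if $j$ subcubes form a minimal cover of a cube, then they fix fewer than $j$ of its free coordinates in total.

**Proposition 5.3** *For $k\ge3$, every $k$-local derivation of $E_k$ that is tree-like or cumulative has length at least $B_k$. In particular, so does every $\mathsf G$-derivation of $E_k$.*

**Proof:** In the tree-like case, add to each sequent the basic assertions of all sequents between it and the root, on their respective sides. This preserves the property in Proposition 4.3. We may therefore assume that $K_\pi(S')\subseteq K_\pi(S)$ whenever $S'$ is a premise of $S$.

Choose $\pi$ uniformly at random and write $K=K_\pi$. We define a random walk through the derivation and show that it stops at any given entry with probability at most $1/B_k$. All choices other than coin tosses are made by a fixed rule.

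*The invariant.* The state is an entry $S$ together with a set $P\in K(S)$. The set $P$ is a path that starts at $o$ and passes from gates to their arguments. Its end is a gate $g(h,c,c')$ such that $c$ and $c'$ are unexposed in $S$. We start with $S=E_k$ and $P=\{o\}$. We stop as soon as fewer than $2k+6$ columns are unexposed or $k^2$ coins have been tossed.

*Two extensions of the path.* Suppose that the walk has not stopped. By Proposition 4.3, $K(S)$ is covered by at most $2k$ subcubes, which come from the premises and the principal derived evidence. Intersect them with $K(S)$ and take a minimal subcover. Let $W$ be the set of gates that are free in $K(S)$ but not free in some member of this subcover. By Tarsi's lemma, $|W|<2k$.

Choose four distinct unexposed columns $d,d',e,e'$ that differ from $c,c'$ and contain no gate of $W$. Define two extensions of $P$:

- $Q$ descends column $c$ to $g(h-2,c,d)$, and then column $d$ to $g(h-4,d,d')$;
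- $Q'$ descends column $c'$ to $g(h-2,c',e)$, and then column $e$ to $g(h-4,e,e')$.

These columns are unexposed, so $P\cup Q\in K(S)$. The only derived evidence that $M(\pi,P\cup Q)$ falsifies belongs to the end of $Q$. That gate is free in $K(S)$ and lies outside $W$, so the subcube of this evidence is not in the subcover. Hence $P\cup Q\in K(S_1)$ for a premise $S_1$ in the subcover. Likewise, $P\cup Q'\in K(S_2)$ for a premise $S_2$ in the subcover.

*The step.* Apply the first of the following cases that is possible.

1. If $S_1$ or $S_2$ exposes a new column, move to that premise and extend $P$ by $Q$ or $Q'$, respectively.
2. If $P$ belongs to $K(S_1)$ or $K(S_2)$, move to that premise and keep $P$.
3. Toss a fair coin to choose between $(S_1,P\cup Q)$ and $(S_2,P\cup Q')$.

Newly excluded gates lie in $W$, so $d,d',e,e'$ remain unexposed. In case 2, so do $c$ and $c'$. Thus the invariant is preserved.

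Exposed columns remain exposed, so case 1 occurs at most $N$ times. Before any step there have therefore been fewer than $N+k^2$ extensions, which gives $h\ge5$, as the construction requires. Each step moves to a later entry, so the walk stops.

*The coins can be recovered.* In case 3, we have $P\cup Q\in K(S_1)$ but $P\notin K(S_1)$. So $S_1$ requires a gate of $Q$, and so does every entry visited after it.

If the coin selects $S_2$ instead, then the path never meets $Q$. Indeed, $Q$ is disjoint from $P\cup Q'$ and lies in columns $c,d$ and rounds at least $h-4$. All gates added after $Q'$ lie in columns $e,e'$ or in rounds at most $h-6$.

Since the final path belongs to the subcube of the final entry, two walks with the same $\pi$ and different coin outcomes stop at different entries.

*Counting.* Fix an entry $S$. Suppose first that, for some $\pi$, the walk can stop at $S$ with fewer than $2k+6$ unexposed columns. By Proposition 5.2, no other partition leads to $S$, so the probability of stopping there is at most $1/B_k$.

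Otherwise, the walk can stop at $S$ only after $k^2$ tosses, and for each $\pi$ at most one sequence of outcomes does so. The probability is then at most $2^{-k^2}\le1/B_k$.

The probabilities sum to $1$, so there are at least $B_k$ entries. QED

## 6 Arbitrary Local Derivations

The previous argument does not apply to a derivation that both discards information and reuses entries. In this section, we handle such derivations by turning them into monotone circuits. We need two families of sets that are hard to separate, although each set is described by the partition of a few time variables.

**Definition 6.1** Let $w$ be a power of two, and put $u=32w$, $m=8u+1$ and $q=w^{20}$. Let $U=\mathbb F_q\setminus\{0\}$ and $\nu(z)=(z,z^3,\dots,z^{2u-1})$. Define
$$\mathcal X=\Big\{x\in U^m:\sum_i\nu(x_i)=0\Big\},\qquad\mathcal Y=\mathbb F_q^u.$$
For $x\in\mathcal X$ and $y\in\mathcal Y$, let
$$A(x)=\{x_1,\dots,x_m\},\qquad D(y)=\{z\in U:\operatorname{Tr}\langle y,\nu(z)\rangle=1\},$$
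where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. ∎

We always have $A(x)\not\subseteq D(y)$. Otherwise, summing the $m$ traces would give $0=1$, since $m$ is odd.

A *monotone circuit* on subsets of $U$ has an input for each $z\in U$, constants, and binary AND and OR gates. The next result is a variant of a lower bound of Sheshadri [17], with an explicit matrix and the parameters needed here. Appendix A contains a proof.

**Proposition 6.2** *For large $w$, the set $\mathcal X$ is non-empty, and every monotone circuit that accepts all $A(x)$ and rejects all $D(y)$ has at least $w^{5w}/2$ gates.*

An element of $\mathbb F_q$ can be written with $20$ digits in base $w$. A time variable can hold one digit, by being equivalent to one of $w$ reference variables.

**Definition 6.3** For large $k$, let $w$ be the greatest power of two with $6000w\le k$. Choose disjoint sets $T_1,T_2\subseteq\{t_2,\dots,t_k\}$. Each has $w$ *references*, numbered from $0$. In addition, $T_1$ has $20m$ *digits* and $T_2$ has $20u$ digits. This uses $5762w+20$ variables.

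Under a partition, the value of a digit is the least number of a reference of its own set that lies in its block, or $0$ if there is none. Thus $T_1$ describes some $x\in\mathbb F_q^m$ and $T_2$ some $y\in\mathcal Y$.

Let $C$ be the union of two circuits of polynomial size. The first reads only pairs from $T_1$. For each $z\in U$, it has a gate $\alpha_z$ with value $1$ exactly when $x\notin\mathcal X$ or $z\in A(x)$. The second reads only pairs from $T_2$, and has a gate $\beta_z$ with value $1$ exactly when $z\notin D(y)$. For a new symbol $p_*$, put
$$\delta_z=a::([\alpha_z=1],[\beta_z=1]\,/\,t_1\cdot p_*),$$
and let $F_k$ be the sequent $\Gamma(C),\{\delta_z:z\in U\}\to a:t_1\cdot p_*$. ∎

The sequent $F_k$ has size $k^{O(1)}$. Under every partition, some $z$ has $\alpha_z=\beta_z=1$. For $x\in\mathcal X$, this follows from $A(x)\not\subseteq D(y)$. For $x\notin\mathcal X$, it follows from $D(y)\ne U$, which holds because $\mathcal X\neq\emptyset$. Hence $F_k$ is valid by Proposition 4.5.

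**Proposition 6.4** *There is $\gamma>0$ such that, for all large $k$, every $k$-local derivation of $F_k$ has length at least $k^{\gamma k}\ge B_k^\gamma$.*

**Proof:** For $(x,y)\in\mathcal X\times\mathcal Y$, let $\pi(x,y)$ put each digit in the block of the reference that gives its value, with no further identifications. Write $M_{x,y}=M(\pi(x,y),\emptyset)$. This interpretation satisfies $\Gamma(C)$ and refutes $F_k$. It falsifies $\delta_z$ exactly when $z\in A(x)$ and $z\notin D(y)$.

The truth of each basic assertion in $M_{x,y}$ depends on $x$ alone or on $y$ alone. This holds for equivalences, because no block meets both $T_1$ and $T_2$. It therefore holds for assertions about the symbols $p_i$. An assertion about $p_{g,v}$ depends only on the value of $g$, because the block of $t_1$ is always $\{t_1\}$. All remaining basic assertions have constant truth value.

Consequently, for each entry $S$, the pairs $(x,y)$ such that $M_{x,y}$ refutes $S$ form a rectangle $X_S\times Y_S$. Say that a function *separates* a rectangle $X\times Y$ if it accepts $A(x)$ for all $x\in X$ and rejects $D(y)$ for all $y\in Y$. Working from the last entry to the first, we construct a monotone separator $f_S$ for every non-empty $X_S\times Y_S$.

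By Proposition 4.3, this rectangle is covered by at most $2k$ non-empty rectangles $X_i\times Y_i$. Each belongs to a premise or is the set where some $\delta_z$ fails. Each therefore has a separator $f_i$, which in the second case is the input $z$. Put
$$f_S=\bigvee_{x\in X_S}\ \bigwedge_{i:\,x\in X_i}f_i.$$
For $x\in X_S$, the conjunction indexed by $x$ accepts $A(x)$. For $y\in Y_S$ and any $x\in X_S$, the pair $(x,y)$ lies in some $X_i\times Y_i$, so the conjunction indexed by $x$ rejects $D(y)$. Thus $f_S$ is a separator. There are at most $4^k$ distinct conjunctions, so it needs at most $2k4^k$ new gates.

The rectangle of $F_k$ is $\mathcal X\times\mathcal Y$. By Proposition 6.2 and $w>k/12000$, the length $L$ of the derivation satisfies
$$L\ \ge\ \frac{w^{5w}}{4k\,4^k}\ \ge\ k^{(1/2400-o(1))k}.$$
Since $B_k\le k^k$, we can take $\gamma=1/2500$. QED

## 7 Related Work

In this section, we compare the results with earlier work and indicate the origin of the methods.

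*Claim logics.* The paper [13] treats soundness and completeness and does not consider the length of derivations. The saturation in Appendix A refines its Hintikka construction. Ramos, Rasga, Sernadas and Viganò [12] give a Hilbert calculus and a decision procedure for an event-based version of the logic. Our lower bounds concern a whole class of calculi, including those that add any valid sequents without derived evidence as axioms.

*Reasoning modulo theories.* Hadarean, Horn and King [6] prove a factorial lower bound for DPLL($T$) proofs of a concurrency problem involving order and arithmetic. Their proofs may use only atoms of the input. Robere, Kolokolova and Ganesh [15] study resolution modulo theories with and without new atoms. Here every basic assertion may be introduced, and the factor $2^{\Omega(k\log k)}$ comes from an equivalence relation on $k$ points. A translation of hard propositional formulas that reads one bit from each time variable produces only $2^k$ cases.

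*Games on derivations.* The sequents $E_k$ are inspired by the pebbling formulas of Ben-Sasson, Impagliazzo and Wigderson [3], and the coin tosses by the Prover–Delayer game of Pudlák and Impagliazzo [11]. The additional idea in Section 5 is that each extension of the path either records a coin or exposes a column. This is what gives exactly $B_k$.

*Monotone circuits.* Extracting a circuit from a semantic derivation is Krajíček's method of feasible interpolation [7]. Proposition 6.2 uses Razborov's approximation method [14] and Rossman's robust sunflowers [16]. Sunflower lemmas under bounded independence were developed by Cavalar, Fabris, Mukhopadhyay, Srinivasan and Yehudayoff [4, 5]. Sheshadri [17] proved a sharper lemma than the one we need and applied it to a similar linear span problem. We claim no novelty for these tools. The contribution of Section 6 is to fit both test families into $O(w)$ time variables, in such a way that every sequent defines a rectangle.

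## 8 Concluding Remarks and Future Work

We showed that the worst-case length of derivations in $\mathsf G$ is $B_k$, up to a factor polynomial in the size of the sequent. Tree-like and cumulative local calculi cannot lower this factor. Other local calculi can at most replace it by a fixed power of itself.

Two questions remain. The constant $\gamma$ is small, and we do not know whether arbitrary local derivations need length $B_k^{1-o(1)}$. Moreover, our lower bounds do not cover cuts on new derived evidence, or rules such as substitution that preserve validity without being sound in each interpretation. It would be interesting to know whether such rules allow derivations of length $2^{O(k)}n^{O(1)}$.

## A Deferred Proofs of Sections 3 and 6

We read rules backwards and use three abbreviations.

- A *closure step* adds on the left a new atom over the symbols and variables of the sequent. It uses AML, or a Cut whose other premise is an axiom or follows from Ax by SP. In a dated sequent, such steps lead from $a:\psi$ to $a:\phi$ whenever $\psi\Rightarrow\phi$.
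- A *reply* to $a:-\phi$ is possible when this atom and $\phi$ are both on the left. It applies SKL, closes the first premise by Ax, and applies SCR to the second. This adds $b:\phi$ and $a\trianglelefteq_p b$ on the left, with $b$ fresh.
- A *clash* is an atom occurring on both sides, a pair $a:\phi$, $a:-\phi$ on the left, or a triple $a:\boxdot\phi$, $a\trianglelefteq_p a'$, $a':-\phi$ on the left. By Ax, NS and SCL, a sequent with a clash has a derivation of length at most three.

**Proof of Proposition 3.2:** Let $\psi\Rightarrow\phi$ be as in Definition 3.1. If their signs differ, KP adds $\psi$ on the right. So we may assume that $\psi$ and $\phi$ differ at most by equivalent time variables.

Suppose that $a:\psi$ and $\forall x.\,x\trianglelefteq_p a$ are in $\Gamma$. Add $a:\phi$ and apply SKR with $a$. The first premise clashes after adding $b\trianglelefteq_p a$. The second is an axiom. In the third, SCR gives $b:-\phi$ and $a\trianglelefteq_p b$. Adding $b\trianglelefteq_p a$ and then $b:\phi$ gives a clash.

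Suppose now that $\psi\in\Gamma$. Use KL to obtain $a:\psi$ and $a:\boxdot\psi$, add $a:\phi$, and apply SKR with $a$. In the first premise, add $b:-\psi$ and reply to it, obtaining $b\trianglelefteq_p b'$ and $b':\psi$. Adding $b':\phi$ gives a clash with $b:\boxdot{-\phi}$. The second premise is an axiom. In the third, apply SCR and add $b:-\psi$, which clashes with $a:\boxdot\psi$. QED

**Proof of Proposition 3.3:** Apply KL once to each claim $\psi$ on the left, and call its fresh variable $b_\psi$. The agent variables now present are *primary*. As long as there is no clash and no claim on the right is forced, perform any available step of the following kinds:

- a closure step;
- a reply to $a:-\phi$, where $a$ is primary and this atom has had no reply yet;
- CR2 on derived evidence whose conditions are all forced, closing the premises for the conditions by Proposition 3.2.

The variables introduced by replies are *secondary*. There are $O(n)$ primary and $O(n^2)$ secondary variables, and hence $O(n^5)$ atoms. So the process ends after producing $O(n^5)$ sequents. If it ends with a clash or a forced claim on the right, we are done. Suppose instead that it ends at $\Gamma\to\Delta$ with neither. We construct a falsifying interpretation.

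The time points are the time variables, with equivalence $\pi$. The agent variables are agents, and their statements and mutual trust relations are exactly the atoms in $\Gamma$. Call $a$ a *top* for $p$ if $\forall x.\,x\trianglelefteq_p a\in\Gamma$.

For each claim $\chi$ over the vocabulary of the sequent such that neither $\chi$ nor $-\chi$ is forced, add an agent $d_\chi$. It states exactly the claims $\phi$ with $\chi\Rightarrow\phi$. For each $p$, the agents above it are itself and those above a top, and no other agent is below it. Unused symbols are silent and have the identity preorder. An empty domain receives a dummy element.

By closure and the absence of clashes, this is an interpretation. It satisfies all atoms, $\boxdot$-assertions and $\forall$-assertions in $\Gamma$, and falsifies all atoms in $\Delta$. We show that a claim over the vocabulary holds exactly when it is forced.

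*Forced claims hold.* The relation $\Rightarrow$ preserves truth, by invariance under $\cong$ and the soundness of KP. So it suffices to consider the claims $\psi$ of Definition 3.1. A claim stated by a top holds. If $\psi\in\Gamma$, then $b_\psi$ provides the first requirement of Definition 2.2. For the second, let $d$ state $-\psi$. Note that $\chi\Rightarrow-\psi$ is equivalent to $\psi\Rightarrow-\chi$.

1. If $d$ is primary, a reply has placed an agent stating $\psi$ above it.
2. If $d=d_\chi$, then $\chi\Rightarrow-\psi$. So $-\chi$ is forced, which is impossible.
3. Let $d$ be secondary, introduced with $d:\chi$ for some $\chi\in\Gamma$. Every other agent above $d$ is above a top. So if $d$ is $\trianglelefteq_p$-equivalent to another agent, it is equivalent to a top, and case 1 applies to that top. Otherwise, all its statements about $p$ come from $d:\chi$, so $\chi\Rightarrow-\psi$. Then $b_\psi$ states $-\chi$, and a reply has placed above $b_\psi$ an agent stating $\chi$, and hence $-\psi$. This clashes with $b_\psi:\boxdot\psi$.

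*Other claims fail.* Let $\psi$ be unforced. If $-\psi$ is forced, then it holds, so $\psi$ fails. Otherwise, $d_{-\psi}$ exists and states $-\psi$. No agent above it states $\psi$, since then a top would state $\psi$. Again $\psi$ fails.

Thus the claims in $\Gamma$ hold and those in $\Delta$ fail. Each remaining piece of derived evidence has a false condition, and each piece removed by CR2 has a true conclusion. The interpretation therefore falsifies the initial sequent, contrary to its validity. QED

**Proof of Proposition 6.2:** Let $w$ be large, and let $D=D(y)$ for uniform $y\in\mathcal Y$.

*Step 1: independence.* This is the standard BCH construction [2, 9]. If $\sum_{z\in Z}\nu(z)=0$ for a set $Z\subseteq U$, squaring shows that the power sums of $Z$ of orders $1,\dots,2u$ vanish. By the Vandermonde determinant, $Z$ is empty or $|Z|>2u$. Hence any $2u=64w$ of the events $z\in D$ are independent, each with probability $\frac12$.

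*Step 2: the sets $A(x)$.* Weil's bound [8, Theorem 5.38] states that
$$\Big|\sum_{z\in\mathbb F_q}(-1)^{\operatorname{Tr}f(z)}\Big|\le(\deg f-1)\sqrt q$$
for polynomials $f$ of odd degree. So, for uniform $z\in U$, every non-trivial Fourier coefficient of the distribution of $\nu(z)$ has absolute value at most $2u\sqrt q/(q-1)\le q^{-1/4}$.

By Fourier inversion, a sum of at least $5u$ independent copies takes each value with probability between $\frac12q^{-u}$ and $\frac32q^{-u}$. In particular, $\mathcal X\ne\emptyset$. Since $m-2w\ge5u$, any $j\le2w$ coordinates of a uniform $x\in\mathcal X$ take prescribed values with probability at most $3(q-1)^{-j}$. Therefore, for $|T|\le2w$,
$$\Pr[T\subseteq A(x)]\le3\Big(\frac m{q-1}\Big)^{|T|}\le3q^{-3|T|/4}.\tag{1}$$

*Step 3: sunflowers.* Put $\kappa=\sqrt q$. Let $\mathcal F$ be a family of more than $\kappa^j$ subsets of $U$ of size $j$, where $1\le j\le2w$. We show that some proper subset $T$ of a member satisfies
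$$\Pr[T\subseteq D\text{ and }D\text{ contains no member of }\mathcal F]\le q^{-3w}.\tag{2}$$

Take a maximal $T$ that is contained in more than $\kappa^{j-|T|}$ members. Then $|T|<j$. Choose one of these members uniformly and remove $T$ from it, obtaining a random set $H$. By maximality, $\mu_J:=\Pr[J\subseteq H]\le\kappa^{-|J|}$ for every $J$.

Let $\xi_z=1$ if $z\in D$, and $\xi_z=-1$ otherwise. Then
$$\mathbb E_H\prod_{z\in H}(1+\xi_z)=1+\sum_{i=1}^{2w}Z_i,\qquad Z_i=\sum_{|J|=i}\mu_J\prod_{z\in J}\xi_z.$$
On the event in (2), the left-hand side vanishes, so $|Z_i|\ge2^{-i}$ for some $i$. Also,
$$\sum_{|J|=i}\mu_J^2\le\kappa^{-i}\binom{2w}{i}\le(2w/\kappa)^i.$$

Choose an even $h$ with $32w\le ih\le64w$. By Step 1, $\mathbb EZ_i^h$ is the same as for fully independent uniform signs. For such signs, Bonami's inequality [10, Theorem 9.21] gives $\|Z\|_h\le(h-1)^{i/2}\|Z\|_2$ whenever $Z$ has degree at most $i$. By Markov's inequality,
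$$\Pr[|Z_i|\ge2^{-i}]\le\Big(\frac{4\cdot64w\cdot2w}{\kappa}\Big)^{ih/2}\le(q^{-1/4})^{16w}=q^{-4w}.$$
Summing over $i\le2w$ proves (2).

*Step 4: approximation.* A *minterm* of a monotone function is a minimal set that it accepts. We approximate each node of the circuit by a function whose minterms have size at most $w$, with at most $\kappa^j$ minterms of each size $j$. Inputs and constants are their own approximations.

At a gate, apply its operation to the two approximations. This gives a function $f$ with minterms of size at most $2w$. While $f$ has more than $\kappa^j$ minterms of some size $j$, apply Step 3 to them and make $f$ accept all supersets of $T$. The set $T$ was rejected before, so no $T$ is used twice, and there are at most $q^{2w}$ such changes. By (2), they change the value on $D$ with total probability at most $q^{-w}$.

Now delete the minterms of size greater than $w$. By (1), this changes the value on $A(x)$ with probability at most $3\sum_{j>w}q^{-j/4}\le q^{-w/4}$.

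Suppose that the circuit has $s$ gates. If the approximation of its output is constantly $1$, it wrongly accepts every $D(y)$, so $sq^{-w}\ge1$. Otherwise, by (1), it accepts $A(x)$ with probability at most $3\sum_{j\ge1}q^{-j/4}\le\frac12$, so $sq^{-w/4}\ge\frac12$. In both cases, $s\ge q^{w/4}/2=w^{5w}/2$. QED
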